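# A Spectral Gap Theorem for the Seriation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atkins, Boman and Hendrickson showed that a well posed seriation problem can be solved by recursively sorting exact Fiedler vectors. We make their theorem quantitative. For every Robinson matrix of order $n\ge3$ whose smallest off-diagonal entry is zero, the Laplacian eigenvalues satisfy $\lambda_2\le(1-n^{-2})\lambda_3$. The term $n^{-2}$ is best possible up to a factor $2+o(1)$. We deduce that the recursion can be dropped. Once the entries of a well posed instance are replaced by their ranks, polynomially many exact steps of the power method from a random vector, followed by one sort, solve it with probability at least $1-1/n$. We also show that sorting a Fiedler vector can require exponentially small absolute error. To avoid this, we give a randomized algorithm based on two Laplacian linear systems, solved to inverse polynomial accuracy. For a symmetric non-negative matrix with $m$ nonzeros, it finds a PQ-tree of all solutions, or reports that there are none, in $(n+m)\log^{O(1)}n$ work and $\log^{O(1)}n$ parallel depth.

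## 1. Introduction

In the seriation problem we are given a similarity $a_{ij}=a_{ji}$ for each pair of $n$ items. We must arrange the items on a line so that $a_{ik}\le\min(a_{ij},a_{jk})$ whenever $j$ lies between $i$ and $k$. The condition goes back to Robinson's work on archaeological dating [19], and an instance is *well posed* if it can be met.

Atkins, Boman and Hendrickson [1, 2] proved that a correctly ordered matrix has a monotone Fiedler vector. They also proved that the Fiedler value is simple when the matrix is irreducible and its smallest off-diagonal entry is zero. Their algorithm, Spectral-Sort, sorts this vector and recurses on tied entries. It presupposes exact eigenvectors. As they note, the cost of an iterative eigensolver depends on the spacing of the eigenvalues, and their running time estimate in [1] assumes a bound on the number of iterations.

Later work has examined this spacing for special inputs. Fogel, d'Aspremont and Vojnovic [10] bound it for a particular family of matrices arising in ranking. Natik and Smith [15] prove simplicity for Robinson graphons under regularity assumptions. We know of no earlier bound on the relative gap that covers all well posed instances.

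Our main result is such a bound. After the smallest similarity has been subtracted, the relative gap above the Fiedler value is at least $n^{-2}$, whatever the entries are. An example shows that this is optimal up to a factor $2+o(1)$. For irreducible instances it follows that every near-minimizer of the spectral relaxation is close to a monotone vector.

The gap also lets us simplify the algorithm. Power iteration has been used for consecutive ones problems with equal row sums and a unique solution [8]. We prove that it solves every well posed instance with high probability, in polynomially many steps once the entries are replaced by ranks. It needs no test for ties or reducibility. The polynomial is large and the arithmetic is exact. High precision is in fact a feature of the Fiedler vector itself, whose entries can be exponentially close when the similarities are only 0, 1 and 2.

Our last result removes this obstacle by replacing eigenvectors with two Laplacian linear systems. Among combinatorial methods, that of Préa and Fortin [17] takes $O(n^2)$ time. That of Laurent and Seminaroti [14] takes $O(d(n+m))$ time, where $m$ counts the nonzeros and $d$ is at most the number of distinct values. Both are sequential. Efficient parallel algorithms are known for interval graphs [13] and for unit interval graphs [3], the latter being the $(0,1)$ case of seriation. Our randomized algorithm has nearly linear work and polylogarithmic depth for arbitrary non-negative entries. To our knowledge it is the first with both properties.

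Notation and quoted results are collected in §2. We prove the gap theorem in §3 and apply it to the power method in §4. The parallel algorithm is in §5. We turn to the consecutive ones problem in §6 and to open questions in §7.

## 2. Mathematical background

Throughout, $A$ is a symmetric non-negative $n\times n$ matrix. Its diagonal plays no role and is taken to be zero, and $A-\alpha$ means that $\alpha$ is subtracted from each off-diagonal entry. We call $A$ an *R-matrix* (Robinson matrix) if $a_{ik}\le\min(a_{ij},a_{jk})$ for $i<j<k$. An ordering of the items that turns $A$ into an R-matrix is an *R-ordering*, and $A$ is *pre-R* if it has one. Replacing the distinct nonzero values by their ranks $1,2,\dots$ does not change the R-orderings. We call $A$ *irreducible* if the graph of its nonzero entries is connected.

Let $e$ be the all-ones vector and $e_i$ the $i$th unit vector. The Laplacian $L$ of $A$ is defined by $(Lz)_i=\sum_j a_{ij}(z_i-z_j)$. Its eigenvalues are $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$. A *Fiedler vector* is an eigenvector for the *Fiedler value* $\lambda_2$ that is orthogonal to $e$.

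If the entries are at most $W$, comparison with the complete graph gives $\lambda_n\le nW$. If $A$ is irreducible with integer entries, then
$$\lambda_2\ge n^{-2}. \tag{1}$$
Indeed, a unit vector orthogonal to $e$ has two entries differing by at least $n^{-1/2}$, and we apply the Cauchy–Schwarz inequality along a path joining them.

For $1\le k<n$ write $\Delta_kz=z_{k+1}-z_k$, and define the step vector
$$c_k=e_{k+1}+\dots+e_n-\frac{n-k}{n}\,e .$$
Every $z\perp e$ equals $\sum_k(\Delta_kz)c_k$. For $k\le l$,
$$c_k^tc_l=\frac{k(n-l)}n,\qquad c_k^tLc_l=\sum_{i\le k}\sum_{j>l}a_{ij}. \tag{2}$$

As in [1], let $M$ be the matrix with $\Delta(Lz)=M\Delta z$. Its entries are $m_{ik}=\Delta_i(Lc_k)$, and its eigenvalues are $\lambda_2,\dots,\lambda_n$. Each diagonal entry of $M$ is a sum of $n$ entries of $A$. Off the diagonal, $m_{ik}=-r_{ik}$, where
$$r_{ik}=\sum_{j>k}(a_{i+1,j}-a_{ij})\quad(i<k),\qquad r_{ik}=\sum_{j\le k}(a_{ij}-a_{i+1,j})\quad(i>k). \tag{3}$$
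For an R-matrix every summand in (3) is non-negative. The following standard consequences of Perron–Frobenius theory therefore apply [4].

**Theorem 2.1.** *A real square matrix with non-positive off-diagonal entries has a nonzero non-negative eigenvector. If all its eigenvalues are positive, then each principal submatrix has a non-negative inverse.*

Spectral-Sort divides the items of a pre-R matrix into nested *blocks*. The set of all items is a block. For a block $J$ with $|J|\ge2$, let $\alpha_J$ be the smallest off-diagonal entry of $A(J,J)$, and put $A_J=A(J,J)-\alpha_J$. If $A_J$ is reducible, the children of $J$ are its connected components. Otherwise its Fiedler value is simple, and the children of $J$ are the level sets of its Fiedler vector.

**Theorem 2.2** (Atkins, Boman and Hendrickson [1, 2]). *An R-matrix has a non-decreasing Fiedler vector. An ordering of a pre-R matrix is an R-ordering if and only if every block is an interval and the Fiedler vector of every irreducible $A_J$ is monotone.*

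In particular, reversing a block inside an R-ordering gives another R-ordering. So for $j\notin J$, the entry $a_{ij}$ is the same for all $i\in J$.

A *PQ-tree* [5] is a rooted ordered tree with the items as leaves. The children of a P-node may be permuted, and those of a Q-node may be reversed. The resulting leaf orders are its *frontiers*. Internal nodes have at least two children, and we regard a node with exactly two as a Q-node. A tree *represents* $A$ if its frontiers are exactly the R-orderings of $A$.

Work and depth refer to a PRAM with unit-cost arithmetic. Sorting, prefix sums, range minima, tree traversal and connected components all take nearly linear work and polylogarithmic depth [11]. We also use the following solver.

**Theorem 2.3** (Peng and Spielman [16, Theorem 1.2]). *Let $G$ be symmetric, positive definite and diagonally dominant, with non-positive off-diagonal entries, $m$ nonzeros and condition number at most $\chi$. With probability at least $1/2$, a solution of $Gh=b$ with relative error $\varepsilon$ in the $G$-norm can be found in $m\log^{O(1)}(m\chi/\varepsilon)$ work and $\log^{O(1)}(m\chi/\varepsilon)$ depth.*

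## 3. The gap theorem

The smallest off-diagonal entry of an R-matrix is $a_{1n}$. It is the only entry that appears in our bound.

**Theorem 3.1.** *If $A$ is an R-matrix of order $n\ge3$, then*
$$\lambda_3-\lambda_2\ \ge\ \frac{\lambda_3-na_{1n}}{n^2}.$$
*In particular, $\lambda_2\le(1-n^{-2})\lambda_3$ when $a_{1n}=0$.*

*Proof.* We write a third eigenvector as a difference of two monotone vectors and derive two lower bounds on the gap from this splitting. A weighted sum of the two gives the theorem.

Subtracting $a_{1n}$ lowers each of $\lambda_2,\dots,\lambda_n$ by $na_{1n}$, so assume $a_{1n}=0$. Write $\lambda=\lambda_2$, $\mu=\lambda_3$ and $\delta=\mu-\lambda$. Let $x$ be a non-decreasing unit Fiedler vector, and put
$$X_k=x^tc_k=\sum_{j>k}x_j>0\qquad(1\le k<n).$$

Let $w$ be an eigenvector for $\mu$ orthogonal to $e$ and $x$. Define $S=\{k:\Delta_kw>0\}$, $S'=\{k:\Delta_kw<0\}$ and
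$$u=\sum_{k\in S}|\Delta_kw|\,c_k,\qquad u'=\sum_{k\in S'}|\Delta_kw|\,c_k .$$
Then $w=u-u'$, so $x^tu=x^tu'$. This number is positive, and we scale $w$ to make it 1. The weights $X_k|\Delta_kw|$ then form one probability distribution on $S$ and another on $S'$. Draw $K\in S$ and $K'\in S'$ independently from these distributions. Let $k<l$ be the two indices in increasing order.

Since $(\mu I-L)w=0$, we may define
$$\zeta=(\mu I-L)u=(\mu I-L)u'.$$
This vector is orthogonal to $e$, and $x^t\zeta=\delta$.

The first bound is a form of Dobrushin's ergodicity coefficient argument (see [20]). If $i\notin S$, then $\Delta_iu=0$, so $\Delta_i\zeta=\mathbb E[r_{iK}/X_K]$. If $i\notin S'$, then likewise $\Delta_i\zeta=\mathbb E[r_{iK'}/X_{K'}]$. Every $i$ falls under at least one of these cases. Hence
$$\delta=\sum_iX_i\Delta_i\zeta\ \ge\ \mathbb E\,\kappa(k,l),\qquad\text{where}\quad\kappa(k,l)=\sum_{i\notin[k,l]}\frac{X_i\min(r_{ik},r_{il})}{\max(X_k,X_l)}. \tag{4}$$

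The second bound is variational. The matrix $\mu I-L$ is negative semidefinite on the orthogonal complement of $e$ and $x$. So $u^t\zeta=u^t(\mu I-L)u\le\delta\,(x^tu)^2=\delta$. Expanding $u^t\zeta=u^t(\mu I-L)u'$ gives
$$\delta\ \ge\ \mathbb E\,\phi(k,l),\qquad\text{where}\quad\phi(k,l)=\frac{c_k^t(\mu I-L)c_l}{X_kX_l}. \tag{5}$$

Let $\theta=X_1X_{n-1}/(n-1)$. By (4), (5) and Lemma 3.2 below,
$$(1+\theta)\,\delta\ge\frac{\mu}{n(n-1)}.$$
Finally $X_1X_{n-1}=|x_1|x_n\le\frac12$, so $(n-1)(1+\theta)<n$ and $\delta\ge\mu/n^2$. □

The lemma just used is proved at the end of this section.

**Lemma 3.2.** *With $a_{1n}=0$ and the notation above, every pair $1\le k<l<n$ satisfies*
$$\kappa(k,l)+\theta\,\phi(k,l)\ \ge\ \frac{\mu}{n(n-1)} .$$

We first show that the exponent in Theorem 3.1 is the right one.

**Proposition 3.3.** *For each $n\ge4$ there are irreducible R-matrices with $a_{1n}=0$ for which $(\lambda_3-\lambda_2)/\lambda_3$ is arbitrarily close to $2/((n-1)(n-2))$.*

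*Proof.* Put $a_{ij}=W\ge1$ for distinct $i,j\le n-2$, put $a_{1,n-1}=a_{1n}=0$, and give all other pairs the value 1. This is an irreducible R-matrix. As $W\to\infty$, the three smallest eigenvalues tend to those of the form $z^tLz$ restricted to vectors that are constant on the first $n-2$ items. That form is diagonal in the orthogonal basis $e$, $c_{n-2}$, $e_n-e_{n-1}$. The three Rayleigh quotients are
$$0,\qquad\frac{n(n-3)}{n-2}=n-1-\frac2{n-2},\qquad n-1. \qquad\square$$

The gap gives a stable version of the monotonicity statement in Theorem 2.2.

**Corollary 3.4.** *Let $A$ be an irreducible R-matrix with $n\ge3$ and $a_{1n}=0$, and let $x$ be its non-decreasing unit Fiedler vector. If $z\perp e$ is a unit vector with $z^tLz\le(1+\varepsilon)\lambda_2$, then $\sin^2\angle(z,x)\le\varepsilon n^2$. If $\tilde A$ is symmetric and $|\tilde a_{ij}-a_{ij}|\le\varepsilon a_{ij}$ for all $i,j$, with $\varepsilon<1$, then every Fiedler vector $z$ of $\tilde A$ has $\sin^2\angle(z,x)\le2\varepsilon n^2/(1-\varepsilon)$.*

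*Proof.* We have $z^tLz\ge\lambda_2+(\lambda_3-\lambda_2)\sin^2\angle(z,x)$ and $\lambda_3-\lambda_2\ge\lambda_2/n^2>0$. This proves the first claim. A unit Fiedler vector of $\tilde A$ satisfies $(1-\varepsilon)z^tLz\le z^t\tilde Lz\le x^t\tilde Lx\le(1+\varepsilon)\lambda_2$, so the second claim follows from the first. □

**Proof of Lemma 3.2.** Put $\tau=\mu/n$ and $q=n-l$, and consider the averages
$$\rho=\frac1q\sum_{j>l}a_{1j},\qquad\rho'=\frac1k\sum_{i\le k}a_{in}.$$

*Stage 1: at least one of $\rho,\rho'$ is at most $\tau$.* Suppose both exceed $\tau$. The first row is non-increasing to the right of the diagonal, so $\sum_{j>k}a_{1j}>\tau(n-k)$. By (2) and the R-matrix property,
$$c_h^tLc_k\ \ge\ h\sum_{j>k}a_{1j}\ >\ \mu\,c_h^tc_k\qquad(h\le k),$$
$$c_h^tLc_k\ \ge\ (n-h)\sum_{i\le k}a_{in}\ >\ \mu\,c_h^tc_k\qquad(h>k).$$
Multiply by the numbers $\Delta_hx$, which are non-negative and not all zero, and sum over $h$. The result is $\lambda X_k>\mu X_k$, which is false.

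Reversing the items and negating $x$ replaces $(k,l)$ by $(n-l,n-k)$. It exchanges $\rho$ with $\rho'$ and preserves $\kappa$, $\phi$ and $\theta$. We may therefore assume $\rho\le\tau$.

*Stage 2: concavity.* With $X_0=X_n=0$, the sequence $X_j$ is concave because $x$ is non-decreasing. So for $1\le j<n$ we have $X_j\ge\min(X_1,X_{n-1})$ and
$$\frac{n-j}{n-1}X_1\le X_j\le jX_1,\qquad\frac{j}{n-1}X_{n-1}\le X_j\le(n-j)X_{n-1}.$$
Write $Y=\max(X_k,X_l)$. It follows that
$$\frac{X_i}Y\ge\frac1{n-1}\quad(1\le i<n),\qquad\frac{\theta kq}{X_kX_l}\ge\frac1{n-1}. \tag{6}$$

We also claim that
$$\frac{\theta(k-i)}{X_kX_l}\le\frac{X_i}Y\qquad(1\le i<k). \tag{7}$$
This is equivalent to $(k-i)X_1X_{n-1}\le(n-1)X_i\min(X_k,X_l)$. If $X_1\ge X_{n-1}$, it follows from $(n-1)X_i\ge(n-i)X_1$ and $\min(X_k,X_l)\ge X_{n-1}$. Otherwise it follows from $X_i\ge X_1$ and $(n-1)\min(X_k,X_l)\ge kX_{n-1}$.

*Stage 3: cancellation.* Consider the submatrix with rows $1,\dots,k$ and columns $l+1,\dots,n$. Its first row has sum $q\rho$. By (3), the sum of row $i+1$ exceeds that of row $i$ by $r_{il}$. So (2) gives
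$$c_k^tLc_l=kq\rho+\sum_{i<k}(k-i)r_{il},\qquad\mu\,c_k^tc_l=kq\tau .$$
Using (6), (7) and $\rho\le\tau$, we obtain
$$\theta\,\phi(k,l)\ \ge\ \frac{\tau-\rho}{n-1}-\sum_{i<k}\frac{X_ir_{il}}Y. \tag{8}$$

By (3), $\min(r_{ik},r_{il})$ equals $r_{il}$ for $i<k$, and it is at least $a_{1i}-a_{1,i+1}$ for $i>l$. The latter differences add up to $a_{1,l+1}-a_{1n}=a_{1,l+1}\ge\rho$. Hence, by (6),
$$\kappa(k,l)\ \ge\ \frac{\rho}{n-1}+\sum_{i<k}\frac{X_ir_{il}}Y. \tag{9}$$
Adding (8) and (9) proves the lemma. □

## 4. Removing the recursion

A Fiedler vector says nothing about the order within its level sets. An iterate of the power method does carry this information, in its smaller components. To recover it we need a lower bound on the nonzero differences in a Fiedler vector.

**Lemma 4.1.** *Let $A$ be an irreducible R-matrix with $n\ge3$, $a_{1n}=0$ and integer entries at most $W$. Any two unequal entries of its unit Fiedler vector $x$ differ by at least $(nW)^{-n}$.*

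*Proof.* Take $x$ non-decreasing, let $y=\Delta x$, and let $y_p$ be a largest entry of $y$. Then $y_p\ge n^{-3/2}$. Draw an arc $k\to i$ whenever $r_{ik}>0$. Since $r_{ik}$ is an integer, the equation $(m_{ii}-\lambda_2)y_i=\sum_{k\ne i}r_{ik}y_k$ gives $y_i\ge y_k/(nW)$ along each arc. So on the set $U$ of indices reachable from $p$,
$$y_i\ge n^{-3/2}(nW)^{-(n-2)}\ge(nW)^{-n}.$$

It remains to show that $y$ vanishes outside $U$. The span of $\{c_k:k\in U\}$ is invariant under $L$. By Theorem 2.1 applied to $M(U,U)$, it contains a nonzero non-decreasing eigenvector $x'$ of $L$. By (2), $x^tx'>0$, so the eigenvalue of $x'$ is $\lambda_2$. This eigenvalue is simple, so $x'$ is a multiple of $x$. □

**Theorem 4.2.** *Let $A$ be a pre-R matrix of order $n\ge3$ with integer entries in $[0,W]$, where $W\ge1$. Let $B=2nWI-L$, and let $z$ have independent standard Gaussian entries. With probability at least $1-1/n$, for every*
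$$N\ge6n^6W\ln(nW),$$
*the entries of $B^Nz$ are distinct and sorting them gives an R-ordering. Every R-ordering arises in this way with positive probability.*

*Proof.* Fix a block $J$ with $|J|\ge2$, and let $L_J$ be the Laplacian of $A_J$. For $j\notin J$ let $b_j$ be the common value of $a_{ij}$ over $i\in J$, and put $\gamma=|J|\alpha_J+\sum_{j\notin J}b_j$. Modulo constant vectors, the restriction of $Lz$ to $J$ equals $(L_J+\gamma I)z_J$. By induction, again modulo constants,
$$(B^Nz)_J\equiv B_J^Nz_J,\qquad B_J=(2nW-\gamma)I-L_J .$$
The eigenvalues of $L_J$ are at most $|J|(W-\alpha_J)$, so those of $B_J$ lie in $[nW,2nW]$.

Let $\Pi$ be the orthogonal projection onto the lowest eigenspace of $L_J$ within $e^\perp$. All other eigenvalues of $L_J$ on $e^\perp$ are larger by at least $n^{-4}$. If $A_J$ is reducible, this follows from (1) applied to its components. If $A_J$ is irreducible, then $|J|\ge3$ and it follows from (1) and Theorem 3.1. So, after positive scaling and modulo constants, $(B^Nz)_J$ equals $\Pi z_J+\eta$, where
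$$\|\eta\|\le\Big(1-\frac1{2n^5W}\Big)^N\|z\|\le(nW)^{-3n}\|z\| .$$

The vector $\Pi z_J$ is constant on each child of $J$. If $i$ and $j$ lie in different children, then $(\Pi z_J)_i-(\Pi z_J)_j$ is a centered Gaussian with standard deviation $\|\Pi(e_i-e_j)\|$. In the reducible case $\Pi$ averages $e_i-e_j$ over components, so this norm is at least $n^{-1/2}$. In the irreducible case it is at least $(nW)^{-n}$ by Lemma 4.1. In both cases
$$|(\Pi z_J)_i-(\Pi z_J)_j|\ge n^{-3}(nW)^{-n} \tag{10}$$
except with probability at most $n^{-3}$.

Each pair of items is separated at exactly one block. Also, $\|z\|^2\le2n^2$ except with probability at most $1/(2n)$. So with probability at least $1-1/n$, (10) holds for all pairs, and for every admissible $N$,
$$|\eta_i-\eta_j|\le2n(nW)^{-3n}<n^{-3}(nW)^{-n}.$$
On this event, items in different children of $J$ compare in $B^Nz$ exactly as they do in $\Pi z_J$. Working down from the root, every block is an interval of the sorted order. When $A_J$ is irreducible, $\Pi z_J$ is a nonzero multiple of its Fiedler vector, which is therefore monotone. By Theorem 2.2 the sorted order is an R-ordering.

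For the last claim, number the items by any R-ordering. Then $\Delta(Bz)=(2nWI-M)\Delta z$, and the matrix $2nWI-M$ is non-negative with positive diagonal. So if $z$ is strictly increasing, so is every $B^Nz$. □

Replacing entries by ranks gives $W<n^2$. Hence $O(n^8\log n)$ exact iterations suffice for any well posed instance.

Lemma 4.1 also shows that, on ranked input, $O(n\log n)$ bits of each Fiedler vector are enough for Spectral-Sort to recognize ties. The next example shows that a linear number of bits can be needed.

**Proposition 4.3.** *For even $n\ge4$ there is an irreducible R-matrix with entries in $\{0,1,2\}$ and $a_{1n}=0$ that has the following property. Some vector within distance $2^{3-n/2}$ of its unit Fiedler vector has distinct entries whose sorted order is not an R-ordering.*

*Proof.* Let $a_{i,i+1}=2$ and $a_{1n}=0$, and give all other pairs the value 1. The entries equal to 2 form a path, so the only R-orderings are the identity and its reversal. By Theorem 2.2, we may take the unit Fiedler vector $x$ strictly increasing.

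The Rayleigh quotient of $e_n-e_1$ is $n-1$, so $\lambda_2\le n-1$. For $1<i<n$ the eigenvalue equation reads
$$x_{i-1}+x_{i+1}=(n+2-\lambda_2)x_i,$$
and the coefficient on the right is at least 3. Thus $x_{i+1}\ge2x_i$ when $x_i>0$, and $x_{i-1}\le2x_i$ when $x_i<0$. The two middle entries therefore have absolute value at most $2^{1-n/2}$. Exchanging them gives the required vector. □

## 5. A parallel algorithm for the seriation problem

We now reduce seriation to $(0,1)$ instances, on which low precision is enough. The analysis rests on the sign pattern of $M$ and does not use Theorem 3.1.

Several ingredients come from earlier work. The connection between R-matrices and unit interval graphs is due to Roberts [18], and Laurent and Seminaroti [14] process the graphs of successive thresholds one at a time. Decompositions related to our quotients appear in [7]. We split at the median weight, as Camerini [6] does for bottleneck spanning trees, and we average entries so that the subproblems become independent.

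Write $N[v]$ for the closed neighborhood of a vertex $v$. Two vertices are *twins* if their closed neighborhoods are equal. We identify a graph with its adjacency matrix. In an R-ordering of a graph, the sets $N[v]$ are intervals whose endpoints are non-decreasing in $v$. Hence connected components and twin classes are intervals.

**Lemma 5.1.** *Let $H$ be a connected graph without twins on vertices $1,\dots,s$, numbered by an R-ordering, and let $1\le p<s$. If $h_i=0$ for $i\le p$ and $(Lh)_i=1$ for $i>p$, then $\Delta_ih\ge s^{-2}$ for $p\le i<s$.*

*Proof.* A minimum of $h$ cannot occur where $(Lh)_i>0$, so $h\ge0$. Then $1=(Lh)_{p+1}\le sh_{p+1}$, which settles the case $i=p$.

Let $U=\{p+1,\dots,s-1\}$. Since $M\Delta h$ vanishes on $U$,
$$M(U,U)\,(\Delta h)_U=(r_{ip}\Delta_ph)_{i\in U}\ge0 .$$
The eigenvalues of $M$ are positive, so Theorem 2.1 shows that $h$ is non-decreasing.

Each $i>p$ has a neighbor at which $h$ is smaller by at least $1/s$. Any non-neighbor $j<i$ precedes that neighbor, so $h_i-h_j\ge1/s$ as well.

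For $i\in U$, the equation $(Lh)_{i+1}=(Lh)_i$ can be written as
$$d\,\Delta_ih=\sum_{j<i}(a_{ij}-a_{i+1,j})(h_{i+1}-h_j)+\sum_{j>i+1}(a_{i+1,j}-a_{ij})(h_j-h_i),$$
where $d=\sum_{j<i}a_{ij}+2a_{i,i+1}+\sum_{j>i+1}a_{i+1,j}\le s$. All terms on the right are non-negative. The vertices $i$ and $i+1$ are adjacent and are not twins, so some other vertex $j$ is adjacent to exactly one of them. By the previous paragraph, its term is at least $1/s$. □

For a nonempty vertex set $Z$ in a connected graph, let $h^Z$ be the unique vector with $h=0$ on $Z$ and $(Lh)_i=1$ off $Z$. The uniqueness assertion in the next lemma is classical [9].

**Lemma 5.2.** *Let $H$ be a connected pre-R graph without twins on $s\ge2$ vertices, and let $v$ have minimum degree. Let $g$ be a vertex maximizing $h^{N[v]}$. Then sorting $h^{\{g\}}$ gives an R-ordering, and its reversal is the only other one. This remains true if each entry of the two vectors is computed with error less than $1/(2s^2)$.*

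*Proof.* Fix any R-ordering. The graph is not complete, so $N[v]$ is a proper interval. No edge joins its left side to its right side, since the ends of such an edge would be adjacent to $v$. Lemma 5.1 therefore applies to each nonempty side separately, with the order reversed for the left side.

It follows that at every vertex other than the first and last, $h^{N[v]}$ is at least $s^{-2}$ below its maximum. So $g$ is first or last. By Lemma 5.1 with $p=1$, sorting $h^{\{g\}}$ returns the fixed ordering or its reversal. Since the fixed ordering was arbitrary, the lemma follows. □

For a partition $\mathcal P$ of the items, let $A/\mathcal P$ be the matrix whose $(C,D)$ entry, for distinct parts $C$ and $D$, is the mean of the entries of $A(C,D)$. From now on $m$ counts the nonzeros above the diagonal.

**Lemma 5.3.** *Let $A$ be pre-R, and suppose each part of $\mathcal P$ is an interval in every R-ordering. Then $A/\mathcal P$ and all $A(C,C)$, $C\in\mathcal P$, are pre-R. Given trees $\bar T$ and $T_C$ representing them, a tree representing $A$ can be built in $(n+m)\log^{O(1)}n$ work and $\log^{O(1)}n$ depth.*

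*Proof.* Fix an R-ordering $\pi_0$ of $A$. Averaging and restricting its inequalities proves the first claim.

*Stage 1: the R-orderings.* Consider an order $\sigma$ of the parts together with an order $\pi_C$ within each part. We claim that these form an R-ordering if and only if

(i) $\sigma$ is an R-ordering of $A/\mathcal P$, and each $\pi_C$ is an R-ordering of $A(C,C)$;

(ii) for each $C$ and $j\notin C$, the entries $a_{ij}$ are non-decreasing along $\pi_C$ if $j$ is to the right of $C$, and non-increasing if $j$ is to the left.

Necessity is clear. For sufficiency, triples within one part are covered by (i). For $i,i'\in C$ and $j\notin C$, the ordering $\pi_0$ gives $\min(a_{ij},a_{i'j})\le a_{ii'}$. By (ii) the minimum is attained at the item farther from $j$, as required.

Now suppose $D$ lies between $C$ and $E$ in $\sigma$. We need
$$a_{ik}\le\min(a_{ij},a_{jk})\qquad(i\in C,\ j\in D,\ k\in E). \tag{11}$$
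This holds if $D$ is also the middle part in $\pi_0$. Otherwise, by symmetry, assume that $E$ is. Then $a_{ij}\le\min(a_{ik},a_{jk})$ for all such triples. But by (i) the mean of $A(C,E)$ is at most the mean of $A(C,D)$. Hence $a_{ij}=a_{ik}$ throughout, and (11) follows. This argument used only that $\sigma$ is a frontier of $\bar T$.

*Stage 2: condition (ii) is local.* If there is only one part we are done. Otherwise let $\nu$ be the parent of the leaf $C$ in $\bar T$. Say that $j\notin C$ *splits* $C$ if $a_{ij}$ is not constant over $i\in C$.

Let $j$ lie in a part $D\ne C$. Suppose there is a third part $E$ such that each of $C$ and $E$ is the middle of the three in some frontier. Then (11) gives $a_{ij}=a_{kj}$ for all $i\in C$ and $k\in E$, so $j$ does not split $C$. If $D$ is not below $\nu$, any other leaf below $\nu$ serves as $E$. If $D$ is below $\nu$ and $\nu$ is a P-node, a leaf under a third child serves.

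So if $C$ is split at all, then $\nu$ is a Q-node and all the splitting items lie below it. Their sides relative to $C$ depend only on the orientation of $\nu$, and all of them change when $\nu$ is reversed.

Using the current frontier of $\bar T$, define for $i\in C$
$$f_i=\sum_{j\text{ right of }C}a_{ij}-\sum_{j\text{ left of }C}a_{ij}.$$
The signed summands are all non-decreasing along one common order of $C$, namely that of $\pi_0$ or its reversal. Hence $f_i\le f_{i'}$ implies the same inequality for each summand. Condition (ii) for $C$ therefore says that $f$ is non-decreasing along $\pi_C$ when $\nu$ has its current orientation, and non-increasing when $\nu$ is reversed. If $f$ is constant on $C$, there is no condition.

*Stage 3: the tree.* If $f$ is constant on $C$, replace the leaf $C$ by $T_C$. Otherwise call a node of $T_C$ *active* if $f$ is not constant on its leaves. A frontier makes $f$ non-decreasing exactly when, at every active node, the maximum of $f$ on each child is at most its minimum on the next child. Such a frontier exists by Stage 2.

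At an active Q-node this requirement determines the orientation. At an active P-node it determines the order of the children, except among inactive children that share a value. Sort the children by their pairs (minimum, maximum), and put each such group of two or more under a new node that allows all their permutations.

Now list the maximal inactive subtrees from left to right. The frontiers of $T_C$ that make $f$ non-decreasing are exactly the concatenations of frontiers of these subtrees, in this order. Those that make $f$ non-increasing use the opposite order. So replacing the leaf $C$ by this list, among the children of the Q-node $\nu$, enforces exactly (ii).

The vector $f$ takes one pass over the nonzeros. The rest consists of tree traversals, range minima and maxima, and sorting, done for all parts at once. □

The algorithm is shown in Fig. 1.

```
Input:   the nonzero entries of a symmetric non-negative matrix A
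Output:  a PQ-tree representing A, or "not pre-R"

(1) Call Split(A). Split(A') does nothing if A' = 0. Otherwise:
      replace the nonzero values of A' by their ranks
      β := a median of the nonzero entries
      H := the graph of pairs whose entry is at least β
      P := the partition into connected components of H
      for each C in P, record the graph H_C obtained from
          H[C] by contracting its twin classes
      in parallel, call Split(A'/P), and Split(A'(K,K) − β)
          for every twin class K
(2) Order each recorded graph with two or more vertices (Lemma 5.2).
(3) For each instance A', from the deepest level upward:
      if A' = 0, use the tree that allows all permutations
      else apply Lemma 5.3 to each A'(C,C) and its twin classes,
           and then to A' and P
(4) Return the tree for A if its current frontier is an R-ordering.
    Otherwise return "not pre-R".
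```

Fig. 1. Algorithm Median-Sort.

**Theorem 5.4.** *Let a symmetric non-negative matrix $A$ be given by its $m$ nonzeros above the diagonal. Median-Sort returns a PQ-tree representing $A$ if $A$ is pre-R, and otherwise reports that it is not. It solves two diagonally dominant linear systems with $O(n+m)$ nonzeros to accuracy $n^{-O(1)}$, and is otherwise deterministic. With the solver of Theorem 2.3, it uses $(n+m)\log^{O(1)}n$ work and $\log^{O(1)}n$ depth, and is correct with probability at least $1-1/n$.*

*Proof.* Suppose an instance $A'$ is pre-R. Each of its R-orderings is an R-ordering of $H$, so the components of $H$ are always intervals. In the same way, the twin classes in $C$ are intervals in every R-ordering of $A'(C,C)$. Thus Lemma 5.3 applies at both stages of step (3), and all subinstances are pre-R.

Between two twin classes, the entries are either all at least $\beta$ or all smaller. So thresholding the quotient of $A'(C,C)$ by its twin classes gives $H_C$. This quotient is pre-R, and its R-orderings are among those of $H_C$. By Lemma 5.2 it is represented by a single Q-node with the order found in step (2), or by a leaf if there is only one class. By induction, step (3) produces a tree representing $A$.

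If $A$ is not pre-R, we carry out the same steps, making arbitrary choices where a required orientation does not exist. Step (4) then rejects.

We next count the work. Let $A'$ have $n'$ items and $m'$ nonzeros. The nonzeros of the quotient by components come from nonzero entries below $\beta$. Those of the matrices $A'(K,K)-\beta$ come from entries above $\beta$. Each subinstance therefore has at most $m'/2$ nonzeros, and there are $O(\log n)$ levels.

A nonzero entry joins two components, or lies within a twin class, or joins two classes of one component. It thus contributes to at most one subinstance or recorded graph. If $H$ has $p$ components and $H_C$ has $s_C$ vertices, then
$$(p-1)+\sum_C(s_C-1)+\sum_K(|K|-1)=n'-1 .$$
Discard instances and graphs with one item. Each level then has total size $O(n+m)$, and all the recorded graphs together have at most $2n$ vertices and $m$ edges.

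Twin classes are found by sorting the closed neighborhoods lexicographically. Step (4) checks that the nonzeros of each row form an interval with the diagonal and do not increase away from it. So steps (1), (3) and (4) meet the stated bounds.

Step (1) uses no orderings, so all the graphs are known before any system is solved. The equations for all the vectors $h^{N[v]}$ form one block diagonal system, and those for all the vectors $h^{\{g\}}$ form a second. Each block is a proper principal submatrix of the Laplacian of a connected graph. Its eigenvalues lie in $[n^{-2},n]$, by the argument for (1). A relative error of $n^{-O(1)}$ therefore gives the accuracy required by Lemma 5.2, and this accuracy can be certified from the residual. Running $O(\log n)$ independent copies of the solver gives the stated probability. □

## 6. Related ordering problems

Let $F$ be a $(0,1)$-matrix with $n\ge3$ rows and $W$ columns, and suppose its rows can be ordered so that the ones in each column are consecutive. Kendall [12] showed that the row orders that achieve this are exactly the R-orderings of $FF^t$.

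The entries of $FF^t$ are integers at most $W$, and its Laplacian can be applied by multiplying by $F^t$ and $F$. By Theorem 4.2, $O(n^6W\log(nW))$ exact multiplications and one sort find a consecutive ones ordering with probability at least $1-1/n$. The solution need not be unique, and the row sums need not be equal. This is a statement about the reach of the power method. It does not compete with the linear time algorithm of Booth and Lueker [5].

## 7. Open problems and future work

Among irreducible R-matrices with $a_{1n}=0$, the infimum of the relative gap lies between $n^{-2}$ and $(2+o(1))n^{-2}$. We have not determined the constant, and we suspect that it is 2.

The iteration count in Theorem 4.2 multiplies several worst cases that may not occur together. It would be useful to know its true order.

Finally, Corollary 3.4 controls the Fiedler vector under small relative errors in the data, but Median-Sort only recognizes well posed instances. We do not know whether its decomposition can yield an approximation guarantee for inconsistent data at a similar cost.
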